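# Random Classification Noise Defeats Boost-by-Majority, BrownBoost and RobustBoost

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting with a convex potential is known to fail under random label noise. Boost-by-Majority, BrownBoost and RobustBoost fall outside this result because their potentials are non-convex and change during the run. Experiments have supported the view that such algorithms overcome random noise. We prove that in the worst case they do not. For every noise rate $\eta\in(0,1/2)$ and every $\epsilon>0$, we construct one finite, linearly separable problem with $\pm1$-valued base classifiers on which all three have error at least $1/2-\epsilon$ after every round, even though the weak learner always returns the best base classifier. The same problem works for every parameter setting with target error at most $1/2-\epsilon$, so tuning, early stopping and knowledge of $\eta$ do not help. It also defeats AdaBoost, boosting with the logistic or Savage loss, and a broad class of boosters that choose their potential adaptively in each round.

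## 1 Introduction

Boosting combines weak classifiers into an accurate weighted vote [6], and its sensitivity to label noise was observed early [2]. Long and Servedio [10] explained this sensitivity. For every convex potential in a broad class and every positive noise rate, they gave a separable problem on which the booster is no better than a coin. They noted that their result does not apply to Boost-by-Majority (BBM) [3] or BrownBoost [4], and proposed extending it to further potentials.

These two algorithms lower the weight of examples that lie far on the wrong side of the boundary, and so can give up on mislabeled data. Freund designed RobustBoost on the same principle and showed experimentally that it solves the benchmark proposed by Long and Servedio [5]. Cheamanunkul, Ettinger and Freund [1] gave further evidence for the claim that non-convex boosting overcomes random label noise. To our knowledge, neither a guarantee nor a counterexample has been published for any of the three algorithms. We therefore ask:

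> **Q:** With well-chosen parameters, do BBM, BrownBoost and RobustBoost tolerate random classification noise on separable data?

The answer is no. Our contributions are as follows.

- **Boosting with adaptive steps (Section 2).** We consider boosters that may change their weight function in every round, subject to a regularity condition. Theorem 1 shows that one separable problem keeps all of them at error close to $1/2$. Theorem 2 deduces the same for BrownBoost and RobustBoost, whose clocks we run continuously as in [4]. On this problem the clock never runs out.

- **Boost-by-Majority (Section 3).** BBM runs for a fixed number of rounds and its potential ends as a step function, so no regularity condition holds throughout. Theorem 3 shows that it fails on the same problem, uniformly over its advantage parameter and its horizon.

The problem depends only on $\eta$ and $\epsilon$, and is fixed before the algorithm's parameters are chosen. Its base classifiers are binary, as BBM and RobustBoost require. The theorem of [10] uses real-valued base classifiers, and the binary case is treated there by experiment.

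Section 4 reviews related work and Section 5 discusses limitations. All proofs are in the appendix.

### 1.1 Preliminaries

**Notations.** A *source* is a finite set of labeled examples with probabilities $\pi_i$, together with a finite class $\mathcal H$ of $\pm1$-valued base classifiers that is closed under negation. We identify a function with its vector of *margins*, that is, its values multiplied by the true labels. A base classifier is then a sign vector $h$, and a *vote* $F$ is a nonnegative combination of such vectors. The error of a vote on the true labels is
$$\mathrm{err}(F)=\sum_i\pi_i\Big(\mathbf 1[F_i<0]+\tfrac12\mathbf 1[F_i=0]\Big).$$
The source is *separable* if some vote has only positive margins. We write $Q$ for the standard Gaussian upper tail.

**Noise and edges.** As in [10], the booster sees the exact noisy distribution. Example $i$ has margin $F_i$ with probability $(1-\eta)\pi_i$ and margin $-F_i$ with probability $\eta\pi_i$. If the booster gives weight $W(z)\ge0$ to margin $z$, the unnormalized *edge* of $h$ at $F$ is
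$$\sum_i\pi_i\,h_i\,g(F_i),\qquad\text{where}\quad g(z)=(1-\eta)W(z)-\eta W(-z).\tag{1}$$
We call $g$ the *signed weight*. Positive constant factors in $W$ play no role. We will repeatedly use
$$(1-\eta)e^{-z}-\eta e^{z}=2\sqrt{\eta(1-\eta)}\,\sinh(\rho-z),\qquad \rho:=\tfrac12\log\tfrac{1-\eta}{\eta}.\tag{2}$$

**The source.** Let $1/\xi$ be a large integer and let $n$ be a multiple of $\xi^{-3}$. Set
$$k=\xi^3n,\qquad m=n-2k-1,\qquad p=\frac{1+\xi}{n},\qquad q=\xi^3,\qquad Z=2+\xi+\xi^3 .$$

**Definition 1.** The source $\mathcal S(\xi,n)$ has $n+2$ examples:

- a *pack* of $n$ members, each of probability $p/Z$;
- a *victim* of probability $1/Z\ge 1/2-\xi$;
- an *anchor* of probability $q/Z$.

Its base classifiers, with coordinates in this order, are all sign vectors
$$h=(a_1,\dots,a_n,\,-u,\,y)\qquad\text{such that}\qquad a_1+\dots+a_n=mu+y .$$

We write a vote as $F=(A_1,\dots,A_n,-U,Y)$ and let $\bar A$ be the mean of the $A_i$. The victim is misclassified when $U>0$.

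**Lemma 1.** *Some convex combination of base classifiers has all margins at least $1/(2n)$. Moreover, every vote satisfies*
$$n\bar A=mU+Y.\tag{3}$$

Thus the clean problem is weakly learnable with advantage $1/(4n)$, and under noise there is a vote whose error on the noisy labels is only $\eta$.

The anchor plays the role of the large-margin example of [10]. By (3), a vote can give the pack and the victim positive margins only by giving the anchor a margin at least $n$ times their minimum. Noise prevents this, because the anchor's signed weight becomes negative once its margin is large.

> **Problem definition.** Fix $\eta\in(0,1/2)$. A booster starts from $F_0=0$ and sets $F_{t+1}=F_t+\alpha_th_t$ in round $t=0,1,\dots$. The weak learner returns an $h_t\in\mathcal H$ of maximum edge, equivalently of minimum weighted error, with ties broken arbitrarily. We seek lower bounds on $\mathrm{err}(F_t)$ that hold for all $t$.
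>
> "For small $\xi$ and large $n$" means for all $\xi\le\xi_0$ and all $n\ge n_0(\xi)$. The thresholds depend only on the quantities fixed at the start of the statement.

## 2 Boosting with Adaptive Steps

We first prove a general result for changing weight functions and then apply it to BrownBoost and RobustBoost.

### 2.1 Annealed boosters

**Definition 2 (Regular weights).** A weight function is *$L$-regular with tilt $\beta>0$* if it is proportional to $e^{-\beta z}\,b(\beta z)$, where $b$ is positive, even and differentiable, $b(0)=1$, and $|(\log b)'(z)|\le L|z|$ for all $z$.

The exponential loss has $b=1$ and the logistic loss has $b=1/\cosh$. The non-convex Savage loss [13] has $b=1/\cosh^3$.

**Definition 3 (Annealed booster).** In round $t$, an *$L$-annealed booster* obtains $h_t$ using an $L$-regular weight with tilt $\beta_t$. It then chooses $\alpha_t>0$ so that $h_t$ has nonnegative edge at $F_{t+1}$ under some $L$-regular weight with tilt $\beta_t'$. The tilts satisfy $\beta_t\ge\beta_t'\ge\beta_{t+1}$.

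The weights may depend arbitrarily on the source, on $\eta$ and on the history. The step condition allows exact line search, and also any step that stops before the edge changes sign.

**Theorem 1 (Annealed boosters fail).** *Fix $\eta\in(0,1/2)$ and $L>0$. For small $\xi$ and large $n$, every $L$-annealed booster on $\mathcal S(\xi,n)$ misclassifies the victim after every round. In particular, $\mathrm{err}(F_t)\ge1/2-\xi$ for all $t$.*

The special case of a fixed weight covers AdaBoost and line-search boosting with the logistic or Savage loss.

### 2.2 BrownBoost and RobustBoost

Both algorithms use a potential $Q((z+\mu)/\sigma)$ and take its negative derivative as the weight. The parameters $\mu$ and $\sigma$ depend on a clock $\omega$ as follows.

| Algorithm | Clock | $\mu$ | $\sigma^2$ |
|---|---|---|---|
| BrownBoost [4] | $[0,c]$ | $c-\omega$ | $c/2$ |
| BrownBoost [1, 15] | $[0,1]$ | $c(1-\omega)$ | $1-\omega$ |
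| RobustBoost [5] | $[0,1]$ | $2r(e-e^{\omega})-\theta e$ | $(1+\sigma_f^2)e^2-e^{2\omega}$ |

Here $c,r,\sigma_f>0$ and $\theta\ge0$ are parameters. We have multiplied the RobustBoost vote by $e^\omega$, which makes its update additive and changes no prediction. Conventions that rescale $\sigma$ by a constant do not affect the argument.

The *target error* is the initial value of the potential. In each round the step and the clock advance together, keeping the average potential on the noisy distribution constant. The round ends when the edge of $h_t$ falls to zero or to a positive tolerance. The algorithm terminates when the clock runs out.

In [4] a round is defined by a differential equation. Later versions specify its endpoint by two equations. If these have several solutions, we take the one reached continuously along the curve of constant potential. The heuristic of [1] also raises the target between rounds, which lowers $\mu$. The next definition covers all of these variants.

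**Definition 4 (Gaussian booster).** A *Gaussian booster* uses the potential $Q((z+\mu)/\sigma)$ and satisfies the following.

1. Within a round, the step $\alpha$ and the pair $(\mu,\sigma)$ move continuously, starting from $\alpha=0$. The ratio $\mu/\sigma^2$ never exceeds its value at the start of the round.
2. A round ends with $\alpha_t>0$ and with $h_t$ having nonnegative edge, unless the clock runs out. The clock cannot run out before $\mu/\sigma$ reaches $0$.
3. Between rounds, $\mu$ may be lowered.

Appendix B.2 verifies these conditions for the three schedules in the table.

**Theorem 2 (BrownBoost and RobustBoost fail).** *Fix $\eta,\epsilon\in(0,1/2)$. For small $\xi$ and large $n$, the following holds on $\mathcal S(\xi,n)$ for every Gaussian booster. As long as its average potential is kept at most $1/2-\epsilon$, its clock does not run out and $\mathrm{err}(F_t)\ge1/2-\epsilon$.*

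The recommended target when $\eta$ is known is slightly above $\eta$ [1]. By Lemma 1 some vote attains that error, yet the booster stays near $1/2$. The heuristic that raises the target when the clock stalls cannot terminate until it has pushed the average potential above $1/2-\epsilon$.

## 3 Boost-by-Majority

BBM has an advantage parameter $\gamma\in(0,1/2)$ and a horizon $T$, and it takes unit steps $\alpha_t=1$. Let $S_s$ be a sum of $s$ independent signs, each of mean $2\gamma$. The target error of BBM is $\Pr[S_T\le0]$. The smallest horizon that meets a given target is odd, because $\Pr[S_{2j}\le0]\ge\Pr[S_{2j-1}\le0]$. We therefore take $T$ odd.

In round $t$, put $s=T-1-t$. Margin $j$ receives weight $\Pr[j+S_s=0]$, which is proportional to
$$e^{-\beta j}\,b(j),\qquad b(j)=\binom{s}{(s+j)/2},\qquad \beta=\tfrac12\log\tfrac{1+2\gamma}{1-2\gamma}.\tag{4}$$
Without noise, BBM meets its target on $\mathcal S(\xi,n)$ whenever $\gamma\le1/(4n)$ [3].

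**High-level intuition.** The clock of BBM cannot stall, and the factor $b$ becomes arbitrarily concentrated around zero. If the pack stayed much closer to the boundary than the anchor, the anchor's weight would become negligible and its margin could grow.

The inequality $m<n$ prevents this. By (3), the correctly classified pack lies slightly closer to the boundary than the victim. As $b$ sharpens, this gap lets the pack dominate the victim, and BBM responds by moving both away from the boundary. The pack arrives next to the anchor, so the anchor keeps its influence. The victim is left farther out, where it receives almost no weight.

A comparison of this kind appears in the analysis of softmax attention by Tarzanagh, Li, Zhang and Oymak [16]. There, exponential tails let the nearest competitors of a selected token dominate all others, which makes a globally suboptimal selection stable. We use it with binomial tails in Step 4 of Lemma 7.

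**Theorem 3 (Boost-by-Majority fails).** *Fix $\eta,\epsilon\in(0,1/2)$. For small $\xi$ and large $n$, the following holds on $\mathcal S(\xi,n)$. For every $\gamma\in(0,1/2)$ and every odd $T$ with target error at most $1/2-\epsilon$, BBM has $\mathrm{err}(F_t)\ge1/2-\epsilon$ for all $0\le t\le T$.*

Since every round is covered, the theorem also applies if BBM is halted when no base classifier has advantage $\gamma$. Each of Theorems 1–3 holds for all small $\xi$ and all large $n$, so one source satisfies the three simultaneously.

## 4 Related Work

**Negative results.** The closest result is that of Long and Servedio [10], which concerns a fixed convex potential and covers early stopping and $\ell_1$ regularization. Mansour, Nock and Williamson [12] extend it to asymmetric proper losses, and show that models richer than linear votes avoid the failure on the same data. Long and Servedio [11] analyze the minimizer of the unhinged loss. These results do not address a non-convex potential that changes during the run.

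**Positive results.** Boosters that build branching programs tolerate random classification noise [8, 9], but they do not output a weighted vote. A loss can be corrected when the noise rate is known [14]. Symmetric losses have global minimizers that are unaffected by uniform noise [7], although a booster need not find them. The evidence for the noise tolerance of BrownBoost and RobustBoost is experimental [1, 5]; see also [15].

## 5 Discussion

We have shown that giving up on badly misclassified examples, as BBM, BrownBoost and RobustBoost do, does not guarantee any nontrivial accuracy under random label noise. The results are worst-case and do not contradict the improvements observed in practice.

Three limitations remain. First, the margin of our source depends only on $\eta$ and $\epsilon$ but is very small, and we have not determined the largest margin at which failure can occur. Second, we work with the exact noisy distribution. For rational $\eta$ it is the empirical distribution of a finite training set, but we do not analyze random samples. Third, Theorem 2 assumes that the clock moves continuously. The proof uses this only to exclude a single jump of $\mu/\sigma$ from above $\epsilon$ to below $\epsilon^2$, and we make no claim about a solver that takes such a jump.

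# Appendix

**Roadmap.** Appendix A establishes the properties of the source. Appendix B proves Theorems 1 and 2, and Appendix C proves Theorem 3.

## A Addendum to Section 1

For small $\xi$ we have
$$\frac{k+1}{n}\le2\xi^3,\qquad m-1\ge\frac n2,\qquad p\le\frac2n,\qquad p(m-1)\ge1+\frac\xi2.\tag{5}$$

Call a base classifier, or a round that uses it, *outward* if $u=+1$ and *inward* if $u=-1$. By Definition 1, the number of members with $a_i\ne u$ is $k$ when $y=u$ and $k+1$ when $y=-u$. Writing $g_i=g(A_i)$, the edge (1) multiplied by $Z$ is
$$p\sum_{i=1}^n a_ig_i-u\,g(-U)+q\,y\,g(Y).\tag{6}$$

### A.1 Proof of Lemma 1

Identity (3) holds for base classifiers and is linear. For separability, let $\delta=1/(n+m)$. Draw a base classifier with $y=+1$, with $u=-1$ with probability $(1+\delta)/2$, and with pack signs uniform among those allowed. The expected margin is $1$ on the anchor, $\delta$ on the victim, and $(1-m\delta)/n=\delta$ on each member. ∎

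### A.2 Supporting lemmas

**Lemma 2 (The weak learner's choice).** *Every maximizer of (6) has the following properties.*

*(a) If $g_i>g_j$, then $a_i\ge a_j$.*

*(b) If $q\,g(Y)+p\max_ig_i<0$, then $y=-1$. If $q\,g(Y)+p\min_ig_i>0$, then $y=+1$.*

*(c) Let $G,G'\ge0$. Suppose that all but at most $k+1$ of the $g_i$ are at least $G$, and that all are at least $-G'$. If $(1+\xi/2)G-2G'/n>g(-U)$, the maximizer is outward.*

*(d) If $g_i\le0<g(-U)$ for all $i$, the maximizer is inward.*

**Proof.** In each case we show that a violation could be improved within $\mathcal H$.

For (a), swap $a_i$ and $a_j$. For (b), flip $y$ together with one $a_i$ that equals $y$.

For (c), an inward classifier has at least $n-k-1=m+k$ members with $a_i=-1$. Among them choose a set $S$ of $m$ members, at least $m-1$ of which have $g_i\ge G$. Flip $u$ and the signs in $S$. This increases (6) by $2\big(p\sum_{i\in S}g_i-g(-U)\big)$, which is positive by (5).

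For (d), take an outward classifier and flip $u$ together with any $m$ positive pack signs. ∎

**Lemma 3 (Error criterion).** *If $U>0$, or if at least $1/p$ members satisfy $A_i\le U$, then $\mathrm{err}(F)\ge1/Z$.*

**Proof.** If $U>0$, the victim is misclassified. If $U<0$, the stated members are misclassified, and their total probability is at least $1/Z$. If $U=0$, the victim and these members each contribute at least $1/(2Z)$. ∎

## B Addendum to Section 2

In this appendix $O(\cdot)$ hides constants that depend only on $\eta$ and $L$. We measure margins after multiplying by the tilt. A regular weight then has signed weight
$$g(z)=b(z)\big((1-\eta)e^{-z}-\eta e^z\big),\qquad e^{-Lz^2/2}\le b(z)\le e^{Lz^2/2}.$$
On any fixed bounded interval, uniformly over $L$-regular weights,
$$g(z)=1-2\eta-z+O(z^2),\qquad g'(z)=-1+O(|z|),\qquad g(z)-g(-z)=-2b(z)\sinh z.\tag{7}$$

### B.1 Proof of Theorem 1

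Call a vote *trapped* if
$$0\le U\le\xi,\qquad \max_iA_i-\min_iA_i\le2\xi,\qquad -\xi\le Y\le2\rho+\xi .$$
The zero vote is trapped, and multiplication by a number in $(0,1]$ preserves the property. For large $n$, identity (3) shows that a trapped vote has $|\bar A|\le2\xi$, and hence $|A_i|\le4\xi$ for all $i$.

**Lemma 4.** *For small $\xi$ and large $n$, consider a round as in Definition 3. If $\beta_tF_t$ is trapped, then $\beta_t'F_{t+1}$ is trapped and misclassifies the victim.*

**Proof.** Let $(A_i,U,Y)$ describe $\beta_tF_t$, and let primes refer to $\beta'_tF_{t+1}$. With $\lambda=\beta_t'/\beta_t\in(0,1]$ and $\alpha=\beta_t'\alpha_t>0$,
$$A_i'=\lambda A_i+\alpha a_i,\qquad U'=\lambda U+\alpha u,\qquad Y'=\lambda Y+\alpha y .$$

**Step 1: The choice of $h_t$.** By (7), the signed weight used to select $h_t$ is positive and strictly decreasing on $[-4\xi,4\xi]$. By (2), on $[2\rho,2\rho+\xi]$ it is at most a negative constant depending only on $\eta$ and $L$. For large $n$, Lemma 2(a,b) gives
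$$A_i<A_j\ \Rightarrow\ a_i\ge a_j,\qquad Y\ge2\rho\ \Rightarrow\ y=-1,\qquad Y\le0\ \Rightarrow\ y=+1.\tag{8}$$

From now on, $g$ is the signed weight at the end of the round, and $E\ge0$ is the value of (6) for $h_t$ at that point.

**Step 2: The step is $O(\xi)$.** All old margins have absolute value at most $2\rho+1$. Suppose $\alpha>3\rho+1$. Then every example on which $h_t$ is correct ends above $\rho$, where $g<0$. Every other example ends below $0$, where $g>0$. This makes $E<0$, a contradiction.

Hence $\alpha\le3\rho+1$, and all new margins are $O(1)$. Since $a_i=u$ for all but at most $k+1$ members and $q=\xi^3$,
$$E=u\Big(p\sum_ig(A_i')-g(-U')\Big)+O(\xi^3).\tag{9}$$
We have $U'=u\alpha+O(\xi)$, and $A_i'=u\alpha+O(\xi)$ whenever $a_i=u$. By (7), $E=-2b(\alpha)\sinh\alpha+O(\xi)$. Since $E\ge0$ and $b(\alpha)$ is bounded below, $\alpha=O(\xi)$.

**Step 3: The victim.** Now $U'$ and all the $A_i'$ are $O(\xi)$, and (3) gives $\bar A'=U'+O(\xi^3)$. Expanding (9) by (7),
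$$0\le E=u\big((1-2\eta)\xi-2U'\big)+O(\xi^2).$$
If $u=+1$, then $0<U'\le(1-2\eta)\xi/2+O(\xi^2)\le\xi$. If $u=-1$, then $\xi\ge U'\ge(1-2\eta)\xi/2-O(\xi^2)>0$. In both cases $U'\in(0,\xi]$, and therefore $\alpha=|U'-\lambda U|\le\xi$.

**Step 4: The pack and the anchor.** If $A_i<A_j$, then (8) gives
$$A_j'-A_i'=\lambda(A_j-A_i)-\alpha(a_i-a_j)\in[-2\xi,2\xi].$$
If $A_i=A_j$, then $|A'_j-A'_i|\le2\alpha\le2\xi$. Finally, (8) and $\alpha\le\xi$ give $-\xi\le Y'\le2\rho+\xi$. ∎

Since $\beta_{t+1}\le\beta_t'$, Theorem 1 follows from Lemma 4 by induction. ∎

### B.2 The schedules satisfy Definition 4

In all three schedules, $\mu/\sigma$ is nonpositive or tends to zero at the end of the clock. It remains to check that $\mu/\sigma^2$ is nonincreasing in $\omega$. It equals $2(1-\omega/c)$ in the first schedule and $c$ in the second.

For RobustBoost, put $x=e^\omega$ and $B=(1+\sigma_f^2)e^2$. The derivative of $\mu/\sigma^2$ with respect to $x$ has the sign of
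$$-2r(B+x^2)+2(2r-\theta)ex\ \le\ -2r(e-x)^2\ \le\ 0 .$$

The heuristic of [1] uses the last two schedules. It lowers $c$ or $r$, which lowers $\mu$ and leaves $\sigma$ unchanged.

### B.3 Proof of Theorem 2

Let $\tau=\mu/\sigma$ and $\beta=\mu/\sigma^2$. When $\tau>0$, the weight $\exp(-(z+\mu)^2/2\sigma^2)$ is proportional to $e^{-\beta z}b(\beta z)$ with $b(x)=e^{-x^2/2\tau^2}$. It is therefore $\epsilon^{-2}$-regular whenever $\tau\ge\epsilon$.

We use Lemma 4 with $L=\epsilon^{-2}$ to show by induction that $\tau>\epsilon$ at all moments and that $\beta F$ is trapped at the start of every round. Initially $F=0$ and $Q(\tau)\le1/2-\epsilon$. Since $Q$ is $\frac12$-Lipschitz, $\tau\ge2\epsilon$.

Suppose that a round starts with $\tau>\epsilon$ from a trapped vote $\beta F$ described by $(A_i,U,Y)$. At any moment of the round with $\tau>0$, the scaled pack and victim margins are
$$A_i'=\lambda A_i+\alpha a_i,\qquad -U'=-\lambda U-\alpha u,$$
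for some $\lambda\in(0,1]$ and some $\alpha$. An example with scaled margin $x$ has noisy potential
$$\Psi(x)=(1-\eta)\,Q(\tau+x/\tau)+\eta\,Q(\tau-x/\tau).$$
This function is nonnegative and $\frac1{2\tau}$-Lipschitz, and
$$\Psi(x)+\Psi(-x)=Q(\tau+x/\tau)+Q(\tau-x/\tau)\ge1-\tau .$$

Every member with $a_i=u$ has $|A_i'-U'|\le5\xi$, whatever the value of $\alpha$. By (5) there are at least $1/p$ such members. Pairing them with the victim shows that the average potential is at least
$$\frac1Z\Big(1-\tau-\frac{3\xi}{\tau}\Big).$$
For small $\xi$, this exceeds $1/2-\epsilon$ for every $\tau\in[\epsilon^2,\epsilon]$. Thus $\tau$ cannot enter that interval, and by continuity it stays above $\epsilon$.

The clock therefore does not run out, and the round is of the form in Definition 3. By Lemma 4 it ends at a trapped vote that misclassifies the victim.

Lowering $\mu$ between rounds increases the potential monotonically, so the bound $1/2-\epsilon$ also holds at all intermediate values of $\mu$. The same argument with $\alpha=0$ keeps $\tau>\epsilon$, and the scaled vote is only multiplied by a number in $(0,1]$. This completes the induction, and $\mathrm{err}(F_t)\ge1/Z\ge1/2-\epsilon$. ∎

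## C Addendum to Section 3

Margins are now unscaled integers. At time $t$ they have the parity of $t$, which is also the parity of $s=T-1-t$. All arguments of $b$ and $g$ below have this parity, and $b(j)=0$ for $|j|>s$. Put $R=\rho/\beta$. By (2) and (4), we may take
$$g(j)=b(j)\sinh\big(\beta(R-j)\big).$$

For fair signs, $\Pr[S_T\le0]=1/2$. The relative entropy of a sign of mean $2\gamma$ with respect to a fair sign is at most $4\gamma^2$. Pinsker's inequality and the bound on the target therefore give $\epsilon^2\le2T\gamma^2$. Since $\beta\ge2\gamma$,
$$T\ge2\epsilon^2R^2/\rho^2.\tag{10}$$

### C.1 Binomial weights

**Lemma 5.** *(a) The function $b$ is even and nonincreasing in $|j|$. For $0\le i\le j$ with $i\le s$,*
$$\frac{b(j)}{b(i)}\le\exp\Big(-\frac{j^2-i^2}{2(s+1)}\Big),\qquad\text{and}\qquad\frac{b(j)}{b(i)}\ge\exp\Big(-\frac{j^2-i^2}{s+1}\Big)\ \text{ if }j\le s/2 .$$

*(b) If $-1\le j<R$ and $b(j)>0$, then $g(j)>g(j')$ for all $j'>j$.*

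*(c) If $j\ge R$, $b(j+2)>0$ and $g(j+2)\ge g(j)$, then $g(j')>g(j+2)$ for all $j'>j+2$.*

*(d) If $R\ge1$, $s\ge20R$ and $-1\le j\le R+3$, then $g(j)>g(j+2)$.*

**Proof.** (a) For $0\le l\le s$,
$$\frac{b(l+2)}{b(l)}=\frac{s-l}{s+l+2}=\frac{1-x}{1+x},\qquad x=\frac{l+1}{s+1}.$$
This is at most $e^{-2x}$, and it is at least $e^{-4x}$ when $x\le1/2$. The sum of $l+1$ over $l=i,i+2,\dots,j-2$ is $(j^2-i^2)/4$.

(b) We have $g(j)>0$ and $b(j')\le b(j)$, and the hyperbolic factor is strictly decreasing.

(c) For $R<l\le s$, the ratio
$$\frac{g(l+2)}{g(l)}=\frac{s-l}{s+l+2}\cdot\frac{\sinh(\beta(l+2-R))}{\sinh(\beta(l-R))}\tag{11}$$
is strictly decreasing in $l$. The hypotheses give $g(j)\le g(j+2)<0$, so $j>R$ and the ratio at $l=j$ is at most $1$. Hence $|g|$ decreases strictly from $j+2$ until it vanishes.

(d) For $j<R$ use (b), and for $j=R$ note that $g(j)=0>g(j+2)$. Otherwise $0<j-R\le3$ and $j\le4R$. Since $\sinh(x)/x$ is increasing on $(0,\infty)$, the ratio (11) at $l=j$ is at least $\frac{16}{26}\cdot\frac53>1$. ∎

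### C.2 The victim is pushed away from the boundary

Fix $\kappa=\kappa(\eta)\in(0,1/2]$ such that
$$\sinh\big(\rho(1+\kappa\xi)\big)\le(1+\xi/4)\sinh\big(\rho(1-\kappa\xi)\big)\qquad\text{for all }\xi\in(0,1],$$
and put $U_*=\lfloor\kappa\xi R\rfloor$. In the rest of the appendix $\xi$ is small and $n$ is large. No threshold depends on $\gamma$ or $T$.

**Lemma 6.** *Suppose that $0\le U\le\min(U_*,s)$, that all but at most $k+1$ members have $|A_i|\le U$, and that all members have $A_i\le30R$. Then the round is outward.*

**Proof.** Members with $|A_i|\le U$ have $g_i\ge G:=b(U)\sinh(\rho(1-\kappa\xi))>0$. The others have $b(A_i)\le b(U)$, so $g_i\ge-G'$ with $G':=b(U)\sinh(30\rho)$. Also $g(-U)\le(1+\xi/4)G$. Since $G'/G$ is bounded in terms of $\eta$, Lemma 2(c) applies for large $n$. ∎

### C.3 The main phase

The *main phase* consists of the rounds with $s\ge20R$. Let $t_1\ge0$ be their number, and write $\ell=\min_iA_i$.

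**Lemma 7.** *Let $R\ge1$. At every time $t\le t_1$:*

- **(M1)** *every $A_i$ lies in $\{\ell,\ell+2\}$, and $\bar A\le R+3$;*
- **(M2)** *$U\ge\min(t,U_*)$;*
- **(M3)** *$0\le Y\le3R$.*

*Moreover, all but at most $k$ members have $|A_i|\le U$.*

**Proof.** Properties (M1)–(M3) hold at time $0$. Assume that they hold up to time $t$. Step 1 derives the last assertion at time $t$. For $t<t_1$, Steps 2–5 establish (M1)–(M3) at time $t+1$.

**Step 1: Consequences of the invariants.** By (3), $\bar A\ge0$ and $U\le2\bar A\le8R$. Since $\bar A<\ell+2$, we have $\ell\ge-1$. Also $A_i\le R+5\le6R$.

Suppose $U\ge1$. By (M2), either $U=t\ge Y$, or $U\ge\max(U_*,1)\ge\kappa\xi R/2$. In both cases $Y\le kU$ for large $n$, so (3) gives
$$\bar A\le(1-\xi^3)\,U.\tag{12}$$
Hence $\ell<U$, and by parity $\ell+2\le U$. All members then have $|A_i|\le U$.

Suppose $U=0$. If $t=0$, all margins vanish. Otherwise $U_*=0$, so $\sum_iA_i=Y\le3/(\kappa\xi)\le k$. The $A_i$ are even and at least $-1$, so they are nonnegative and at most $k$ of them are nonzero.

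**Step 2: Properties (M1), (M2) and $Y\ge0$.** Lemma 5(d) gives $g(\ell)>g(\ell+2)$. By Lemma 2(a), no member at $\ell$ moves down while a member at $\ell+2$ moves up. The pack therefore still occupies at most two levels, at distance $2$.

If $\ell<R$, then $\bar A<R+2$, and $\bar A$ changes by at most $1$. If $\ell\ge R$, then $g_i\le0<g(-U)$ for all $i$, because $U\le8R\le s$. The round is then inward by Lemma 2(d), and $\bar A$ decreases. This proves (M1).

By Step 1 and Lemma 6, the round is outward whenever $U\le U_*$. This proves (M2).

If $Y=0$, then $g(Y)=b(0)\sinh\rho$, while $g_i\ge-b(0)\sinh(5\rho)$ for all $i$. Lemma 2(b) gives $y=+1$, so $Y$ stays nonnegative.

**Step 3: The anchor when $R$ is bounded.** Choose $v_*>0$ with $v_*\le\min(1/4,\epsilon^2/\rho^2)$ so small that
$$\exp\Big(-\frac{\kappa^2\xi^5}{16v}\Big)\sinh(3\rho)<\sinh\Big(\frac{\rho v}2\Big)\qquad\text{for all }0<v\le v_* .\tag{13}$$
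Put $R_0=\max\{20/v_*,\,8/(\kappa\xi^4)\}$. Neither $v_*$ nor $R_0$ depends on $n$. Let $b_{\max}=\max_jb(j)$. Since $\ell\ge-1$ and $R\ge1$,
$$g_i\le b_{\max}\sinh(2\rho)\qquad\text{for all }i.\tag{14}$$

Suppose $R\le R_0$. If $Y\le2R$, the next value of $Y$ is at most $3R$. If $2R<Y\le3R$, Lemma 5(a) gives $-g(Y)\ge b_{\max}e^{-R_0}\sinh\rho$. Then $y=-1$ for large $n$, by (14) and Lemma 2(b). This proves (M3) when $R\le R_0$.

**Step 4: The pack rises to the anchor when $R>R_0$.** Define
$$v_t=\frac{s+1}{R^2},\qquad d_t=R\min(v_t,v_*).$$
In the main phase $20\le d_t\le R/4$, and $d_t$ decreases by at most $1/R$ per round. We claim that
$$v_t<v_*/2\quad\Longrightarrow\quad \ell\ge R-2d_t.\tag{15}$$

Consider any time up to $t$ at which $v\le v_*$ and $\bar A\le R-d$, where we drop the subscripts. By (10), $v_0\ge2v_*$, so at least $v_*R^2\ge R$ rounds have passed. Property (M2) gives $U\ge\kappa\xi R/2$, and hence $\xi^3U\ge4$.

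Put $j=\ell+2$. Then $|A_i|\le j\le\bar A+2\le R-d/2$ for all $i$, so
$$g_i\ge G:=b(j)\sinh(\rho v/2).$$
By (12), $U-j\ge\xi^3U-2\ge\xi^3U/2$. Therefore $U^2-j^2\ge\xi^3U^2/2\ge\kappa^2\xi^5R^2/8$. We also have $U\le2\bar A\le2R$. Lemma 5(a) and (13) give
$$g(-U)\le b(j)\exp\Big(-\frac{\kappa^2\xi^5}{16v}\Big)\sinh(3\rho)<G .$$
By Lemma 2(c) the round is outward, and $\bar A$ increases by at least $(m-1)/n\ge1/2$.

Let $t_*$ be the first time with $v\le v_*$, and put $x=R-d-\bar A$. At time $t_*$ we have $x\le R$. From then on, $x$ falls by at least $1/4$ in each round that starts with $x\ge0$, and rises by at most $2$ in any other round. Hence at time $t\ge t_*$,
$$x\le\max\{2,\ R-(t-t_*)/4\}.$$
If $v_t<v_*/2$, then $t-t_*\ge v_*R^2/2-1\ge4R$, so $x\le2$. It follows that $\ell\ge\bar A-2\ge R-d_t-4\ge R-2d_t$, which proves (15).

**Step 5: The anchor when $R>R_0$.** In this case we add the stronger bound $Y\le R+d_t$ to the induction hypothesis. It holds at time $0$. Since $d_{t+1}\ge d_t-1$, it suffices to show that $y=-1$ whenever $R+d_t-2<Y\le R+d_t$. In that range,
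$$-g(Y)\ge b(Y)\sinh(\beta d_t/2).$$

If $v_t\ge v_*/2$, Lemma 5(a) bounds the right side below by $b_{\max}e^{-8/v_*}\sinh(\rho v_*/4)$, and (14) bounds the $g_i$.

If $v_t<v_*/2$, then by (15) every member with $g_i>0$ satisfies $0\le R-2d_t\le A_i<R$. Hence $Y^2-A_i^2\le3d_t\cdot3R=9(s+1)$, and Lemma 5(a) gives
$$g_i\le e^9\,b(Y)\sinh(2\beta d_t).$$
Since $\beta d_t\le\rho$, the ratio $\sinh(2\beta d_t)/\sinh(\beta d_t/2)$ is bounded in terms of $\eta$.

In both cases $\max_ig_i\le C\,|g(Y)|$, where $C$ depends only on $\eta$, $\epsilon$ and $\xi$. For large $n$, Lemma 2(b) gives $y=-1$. This proves (M3) and completes the induction. ∎

### C.4 Proof of Theorem 3

It suffices to show that $\mathrm{err}(F_t)\ge1/Z$ for all $t\le T$.

**Case 1: $R<1$.** At the zero vote all signed weights equal $g(0)>0$, so the round is outward by Lemma 2(c). In the next round the vote is a single classifier $h$, and $g(1)<0<g(-1)$. The unique maximizer of the edge is then $-h$, which agrees in sign with every signed weight. The vote thus alternates between zero and a single outward classifier, and Lemma 3 applies to both.

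Now let $R\ge1$. Lemmas 7 and 3 cover all $t\le t_1$. At most $21R$ rounds remain after time $t_1$.

**Case 2: $1\le R\le\xi^{-3/2}$.** At time $t_1$, all but at most $k$ members have $A_i\le U$. A round changes $A_i-U$ only for members with $a_i\ne u$, and there are at most $k+1$ of these. At every later time, the number of members with $A_i>U$ is therefore at most $22R(k+1)\le44\xi^{3/2}n$. For small $\xi$ we have $(1+\xi)(1-44\xi^{3/2})\ge1$, so Lemma 3 applies.

**Case 3: $R>\xi^{-3/2}$.** For small $\xi$, (10) gives $T\ge22R$, so $t_1\ge R$. By (M2), at time $t_1$ we have $U\ge U_*\ge\kappa\xi R/2>0$.

If $U>s$ at some time, then $U\ge s+2$ by parity. Only $s+1$ rounds remain, so the victim stays misclassified to the end.

Call a member an *outlier* if $A_i>\ell+2$. We show that, from time $t_1$ until the first time with $U>s$,
$$U\ge U_*\qquad\text{and there are at most }k+1\text{ outliers.}\tag{16}$$
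This holds at time $t_1$. Suppose it holds at a time with $U\le s$.

By Lemma 7 and the number of remaining rounds, $|Y|\le24R$, $A_i\le27R$ and $A_i-\ell\le44R$. Combining these bounds with (3), (5) and (16) gives, for large $n$,
$$\frac{\kappa\xi R}5\le\bar A\le\ell+2+88\xi^3R .$$
Since $\xi R>\xi^{-1/2}$, it follows that $\ell\ge0$ for small $\xi$. For large $n$ we also have $Y\le kU$, so $\bar A<U$. By parity, $\ell+2\le U\le s$, and in particular $b(\ell+2)>0$.

If $U=U_*$, Lemma 6 shows that the round is outward. The bound $U\ge U_*$ is therefore preserved.

It remains to count the outliers after the round. A member at level $\ell$ cannot become one. A member at level $\ell+2$ becomes one only if it moves up while some member at level $\ell$ moves down. If this does not happen, the set of outliers does not grow.

If it does happen, Lemma 2(a) gives $g(\ell+2)\ge g(\ell)$, so $\ell\ge R$ by Lemma 5(b). The round is then inward by Lemma 2(d), and at most $k+1$ members move up. By Lemma 5(c), every old outlier has signed weight greater than $g(\ell+2)$, so it also moves up, by Lemma 2(a). Every outlier after the round is thus a member that moved up, and there are at most $k+1$ of them.

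This proves (16). The victim is therefore misclassified at every time from $t_1$ to $T$. ∎
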